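# Approximate Graph Propagation on Query-Time Subgraphs: Time Windows, Range Filters and Graph Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

*Approximate Graph Propagation* (AGP) covers Personalized PageRank, heat kernel PageRank and the feature propagation of several graph neural networks. Zhao et al. showed that one index can serve all these models, with the parameters chosen at query time. We ask whether the *graph* can be chosen at query time too, for example as the edges in a time window. The obstacle is that AGP samples neighbors according to their degrees, and the degrees now depend on the query.

We answer the question for all filters that restrict each edge attribute to a range. Such a filter has an integer *rank* $\rho$, which can be read off its syntax. On $m$ edges, our index *AGP-Filter* uses $\tilde O(m^{\max\{1,\rho\}})$ space and $\tilde O(m^{\rho})$ amortized update time. Its query time is within polylogarithmic factors of the AGP bound for the selected subgraph. Both exponents are optimal: unconditionally for indexes that sample from stored buckets, and for all data structures under a set-disjointness conjecture. Thus one window costs only polylogarithmic factors, while two windows need essentially quadratic space.

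The update lower bound can be avoided when the time attributes come from the update sequence itself. With polylogarithmic amortized updates, *AGP-History* propagates on the union or intersection of any interval of past snapshots, under any score threshold.

## 1 Introduction

Node proximity scores are used to rank, recommend, cluster and retrieve. Wang et al. [2] observed that many of them have the form

$$\boldsymbol\pi=\sum_{i\ge0}w_i\,(\mathbf D^{-a}\mathbf A\mathbf D^{-b})^i\,\mathbf x, \tag{1}$$

where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices of an undirected graph. Single-source Personalized PageRank has $(a,b)=(0,1)$, its single-target version has $(1,0)$, and graph convolutions have $(\frac12,\frac12)$.

Zhao et al. [1] let each query supply $a$, $b$, $w$ and $\mathbf x$. Their AGP-Dynamic handles an edge update in $O(1)$ amortized time. After reading the query, it estimates the entries above $\delta$ in $O(\log n\cdot LZ/\delta)$ expected time. Here $L$ is the number of rounds and $Z$ is the total mass propagated.

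**Limitation 1: Every Query Sees the Same Graph.** The index of [1] has no way to leave edges out. Building the requested subgraph first takes time proportional to its size, which defeats the purpose of a local algorithm.

*Case Study: Retrieval with Qualifiers.* Facts in a knowledge graph carry dates and confidence scores, and some retrieval systems keep two separate time axes [3]. The question "Who most influenced this company between 2019 and 2021, according to reliable sources?" asks for single-target Personalized PageRank on the edges that pass a time window and a score threshold. The next question will use different bounds.

**Limitation 2: Stored Degrees Are the Wrong Degrees.** When $a=0$, neighbors are sampled uniformly, and a range tree at each vertex suffices. When $a>0$, a neighbor $v$ must be sampled at a rate proportional to $d_v^{-a}$, where $d_v$ is its degree *in the selected subgraph*.

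For example, let $u$ have $\sqrt m$ neighbors, each with $\sqrt m$ further edges. Suppose the window excludes only the further edges of one neighbor $v$. For one hop from $u$ with $(a,b)=(1,0)$, we have $\boldsymbol\pi(v)=1$ and $Z\le2$, so the query should take polylogarithmic time. Yet neither the stored degrees nor the timestamps at $u$ distinguish $v$.

We make the following contributions, illustrated in Table 1.

- **An Index for Every Range Filter.** AGP-Filter attains the AGP query bound on the selected subgraph, up to logarithmic factors. It uses $\tilde O(m^{\max\{1,\rho\}})$ space and $\tilde O(m^\rho)$ update time (Theorems 1–3).
- **Propagation over a Graph's History.** AGP-History answers snapshot, union and intersection queries with near-linear space and polylogarithmic updates (Theorem 4).
- **Matching Lower Bounds.** For every filter and every fixed $a>0$, no bucket index improves either exponent (Theorem 5). An improvement by any other data structure would refute a set-disjointness conjecture (Theorem 6).

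**Table 1: Costs of some filters, omitting logarithmic factors.**

| Filter | An edge with attributes $z$ passes if | $\rho$ | Space | Update |
|---|---|---|---|---|
| Window | $\theta_1\le z_1\le\theta_2$ | 0 | $m$ | $1$ |
| Two thresholds | $z_1\ge\theta_1,\ z_2\ge\theta_2$ | 1 | $m$ | $m$ |
| Window and threshold | $\theta_1\le z_1\le\theta_2,\ z_2\ge\theta_3$ | 1 | $m$ | $m$ |
| Validity date and window | $z_1\le\theta_1\le z_2,\ \theta_2\le z_3\le\theta_3$ | 1 | $m$ | $m$ |
| Two validity dates | $z_1\le\theta_1\le z_2,\ z_3\le\theta_2\le z_4$ | 2 | $m^2$ | $m^2$ |
| Two windows | $\theta_1\le z_1\le\theta_2,\ \theta_3\le z_2\le\theta_4$ | 2 | $m^2$ | $m^2$ |

To our knowledge, no sublinear query bound for (1) on query-time subgraphs has been studied before. Bannister et al. [4] index time windows for counting statistics, and Deng et al. [5] count and list patterns in range-induced subgraphs. Recent tight bounds for Personalized PageRank [6, 7] treat degree-sorted adjacency lists of a fixed graph as an available operation. Range subset sampling [8] uses probabilities that are stored with the items, whereas ours depend on the range.

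Several of our tools come from computational geometry. The cells we build are randomized shallow cuttings [9, 10], and Aronov and Har-Peled [11] estimate counts by testing random samples for emptiness. Kaplan et al. [12] store one disjoint box decomposition per color in a common search structure. We use these ideas to make the degree buckets of [1] depend on the query.

## 2 Preliminaries

### 2.1 Problem Definition

Let $G$ be an undirected loopless multigraph with $m$ edges and $n=O(m)$ vertices. Parallel edges count with multiplicity. Each edge has a constant number of real attributes $z_1,z_2,\dots$. Write $E_v$ for the set of edges at $v$, and let $m_v=|E_v|$.

A dynamic graph starts empty and follows an update sequence that does not depend on the index's coins. Then $m$ and $E_v$ include every edge ever inserted. We assume $m$ is known, since otherwise we can double a guess and replay the updates. The notation $\tilde O$ hides powers of $\log m$.

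**Definition 1 (Filter).** A *filter* $\Phi$ has a constant number of parameters $\theta=(\theta_1,\dots,\theta_q)$. It gives each attribute at most one lower bound $z_i\ge\theta_j$ and at most one upper bound $z_i\le\theta_{j'}$. Every parameter is used, possibly for several attributes. We require that some $\theta$ gives every attribute a range of positive length.

The last requirement excludes equality tests, which only split the edges into separate graphs. The filter is fixed when the index is built, and $\theta$ comes with the query. An edge *passes* $\theta$ if it satisfies all the bounds. The passing edges form the graph $G_\theta$. The vectors $\theta$ that an edge $e$ passes form an axis-parallel box $B_e\subseteq\mathbb R^q$.

**Definition 2 (Rank).** A parameter is *two-sided* if it is used both as a lower and as an upper bound, and *one-sided* otherwise. Let there be $q_2$ two-sided and $q_1$ one-sided parameters. Two parameters form a *window* if they are the two bounds of one attribute and are used nowhere else. The *rank* of $\Phi$ is

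$$\rho=\begin{cases}q_2&\text{if }q_1=2\text{ and the one-sided parameters form a window},\\ q_2+\lfloor q_1/2\rfloor&\text{otherwise.}\end{cases}$$

We write $\bar\rho=\max\{1,\rho\}$.

**Queries.** A query specifies $\theta$ together with:

- exponents $a,b\in[0,1]$ with $a+b\ge1$;
- weights $w_i\ge0$ summing to 1, with tail sums $Y_i=\sum_{j\ge i}w_j$;
- a vector $\mathbf x\ge0$ with $\|\mathbf x\|_1=1$, given by its $\mathrm{nnz}(\mathbf x)$ nonzero entries;
- accuracy parameters $\delta,c\in(0,1)$.

From now on $\mathbf A$, $\mathbf D$, the degrees $d_v$ and $\boldsymbol\pi$ refer to $G_\theta$. Let $\mathbf M=\mathbf D^{-a}\mathbf A\mathbf D^{-b}$, with zero rows and columns at isolated vertices. A sparse vector $\hat{\boldsymbol\pi}$ is a *$(\delta,c)$-approximation* if $|\hat{\boldsymbol\pi}(v)-\boldsymbol\pi(v)|\le c\,\boldsymbol\pi(v)$ whenever $\boldsymbol\pi(v)>\delta$.

Let $L$ be the least integer with $Y_{L+1}\le c\delta/2$, and let $Z=\sum_{i=1}^L Y_i\|\mathbf M^i\mathbf x\|_1$. The weights and $L$ are given by a constant-time oracle. We assume $L\ge1$, since otherwise $w_0\mathbf x$ is a valid answer. Arithmetic on probabilities and drawing a geometric variate take constant time.

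**Problem Definition.** An index *supports* $\Phi$ if, with probability at least $2/3$ over its own coins, it has the following property at all times. Every query returns a $(\delta,c)$-approximation with probability at least $2/3$, in expected time

$$\tilde O\!\left(\mathrm{nnz}(\mathbf x)+\frac{LZ}{c^2\delta}\right). \tag{2}$$

### 2.2 The State-of-the-Art Algorithm

The query algorithm of [1], which refines that of [2], accesses the graph only through degrees and *pushes*. A push from $u$ at scale $s>0$ returns each edge $e=(u,v)$ of $G_\theta$ independently with probability

$$p_e=\min\{1,\ s\,d_v^{-a}\}.$$

We write $\mu=\sum_e p_e$ for the expected number of returned edges.

The algorithm sets $\varepsilon=c^2\delta/(16L)$ and $\hat{\mathbf r}^{(0)}=\mathbf x$. In round $i=1,\dots,L$, it pushes from each non-isolated $u$ in the support of $\hat{\mathbf r}^{(i-1)}$, at scale

$$s=\frac{Y_i\,\hat{\mathbf r}^{(i-1)}(u)}{\varepsilon\,Y_{i-1}\,d_u^{\,b}}.$$

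Each returned edge $(u,v)$ adds $\varepsilon\max\{1,sd_v^{-a}\}$ to $\hat{\mathbf r}^{(i)}(v)$. The algorithm stops early if this vector is zero. It outputs $\sum_{i=0}^L(w_i/Y_i)\hat{\mathbf r}^{(i)}$.

The following is essentially the analysis of [1]. We include a proof because we need it for multigraphs and for all vertices simultaneously.

**Fact 1.** *Suppose a degree takes $\tilde O(1)$ time and a push takes $\tilde O(1+\mu)$ expected time. Then a $(\delta,c)$-approximation can be computed with high probability in expected time (2).*

*Proof.* Let $\mathbf P=\mathbf D^{-1}\mathbf A$. Entrywise, $\mathbf M\le\mathbf D^{-a}\mathbf A\mathbf D^{a-1}$. Since $d_u\mathbf P^j(u,v)=d_v\mathbf P^j(v,u)$, non-isolated vertices satisfy

$$\mathbf M^j(v,u)\le(d_u/d_v)^a\,\mathbf P^j(u,v)=\mathbf P^j(u,v)^{1-a}\,\mathbf P^j(v,u)^a\le1 .$$

Hence the terms of (1) beyond $L$ contribute at most $c\delta/2$ to any entry.

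Given the earlier rounds, an edge contributes $\varepsilon sd_v^{-a}$ in expectation, with variance at most $\varepsilon$ times that mean. In particular, $\mathrm E[\hat{\mathbf r}^{(i)}]=Y_i\mathbf M^i\mathbf x$. Fix $v$ and put

$$g_i(u)=\sum_{j=i}^L(w_j/Y_i)\,\mathbf M^{j-i}(v,u)\le1.$$

Round $i$ changes the conditional expectation of $\hat{\boldsymbol\pi}(v)$ by $\sum_ug_i(u)\big(\hat{\mathbf r}^{(i)}(u)-\mathrm E[\hat{\mathbf r}^{(i)}(u)\mid\text{earlier rounds}]\big)$. This martingale increment has variance at most

$$\varepsilon\sum_ug_i(u)^2\,Y_i(\mathbf M^i\mathbf x)(u)\le\varepsilon\,\boldsymbol\pi(v).$$

So $\mathrm{Var}[\hat{\boldsymbol\pi}(v)]\le\varepsilon L\boldsymbol\pi(v)$. If $\boldsymbol\pi(v)>\delta$, Chebyshev's inequality bounds the probability of a deviation above $c\boldsymbol\pi(v)/2$ by $1/4$. The entrywise median of $O(\log m)$ runs is therefore correct at all such vertices with high probability.

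One run returns at most $Z/\varepsilon$ edges in expectation. Every push after the first round starts at the endpoint of a returned edge, which gives (2). ∎

We also use dynamic range trees, treating a box as the point formed by its $2q$ endpoints. Sides may be open, closed or infinite.

**Fact 2 ([13]).** *A set of $m^{O(1)}$ boxes in $\mathbb R^q$ can be maintained with $\tilde O(1)$ space per box and $\tilde O(1)$ amortized update time. The boxes meeting a query box can be identified in $\tilde O(1)$ time, as a disjoint union of $\tilde O(1)$ stored lists. Each list has known length and allows access by position in $\tilde O(1)$ time.*

## 3 Our AGP-Filter Algorithm

By Fact 1, it suffices to implement degrees and pushes. Each vertex $v$ keeps the boxes of its edges in a range tree, so $d_v$ is a counting query. Pushes require two changes to the index of [1].

- *Regions replace reference degrees.* A vertex tells each neighbor for which $\theta$ it has small degree. It tells that neighbor only about the region in which their common edge passes.
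- *Buckets are assembled at query time.* A push collects the stored regions that contain $\theta$, without enumerating them.

### 3.1 The Index

Call $\theta$ *free* for an edge set $S$ if no edge of $S$ passes it. Call $\theta$ *admissible* if it gives every attribute a nonempty range. A *cover* for $S$ is a family of pairwise disjoint boxes, called *cells*, that contain only free points and together contain every free admissible point.

Let $R=\Theta(\log m)$, with a sufficiently large constant. For each vertex $v$, each *level* $k\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$ and each $h\in\{1,\dots,R\}$, do the following.

1. Form a sample $S_{v,k,h}$ by including each edge of $E_v$ independently with probability $1/(2k)$.
2. Compute a cover for $S_{v,k,h}$ and keep its cells in a range tree at $v$.
3. For each cell $C$ and each edge $e=(u,v)$ whose box meets $C$, store a *record* $(e,\,C\cap B_e)$ in a range tree $\mathcal T_{u,k,h}$ at the other endpoint $u$.

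Cells are disjoint, and any $\theta$ that some edge passes is admissible. This gives the property on which the algorithm rests.

**Observation 1.** *If $e=(u,v)$ passes $\theta$ and $\theta$ is free for $S_{v,k,h}$, then exactly one record of $e$ in $\mathcal T_{u,k,h}$ contains $\theta$. Otherwise none does.*

### 3.2 The Subset Sampling Algorithm

**Algorithm 1: Push from $u$ at scale $s$ in $G_\theta$.** For each pair $(k,h)$:

1. Find the lists of records in $\mathcal T_{u,k,h}$ that contain $\theta$.
2. Using geometric skips, draw each of these records independently with probability $p_k^*=\min\{1,s(k/2)^{-a}\}$.
3. For each drawn record, with edge $e=(u,v)$, compute $d_v$. Discard the record unless $k/2<d_v\le k$ and $h$ is the least index for which $\theta$ is free for $S_{v,k,h}$.
4. Return each remaining edge $e$ independently with probability $p_e/p_k^*$.

Step 3 takes $\tilde O(1)$ time per drawn record, because freeness is tested by searching the cells at $v$.

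## 4 Theoretical Analysis

### 4.1 Query Running Time Analysis

**Theorem 1.** *AGP-Filter supports every filter $\Phi$. Both the index and each query succeed with high probability.*

We first show that the samples reflect all degrees. The statement includes time so that it also serves Section 5, where each edge may be inserted, change its box once, and be deleted.

For a box $C$ and a time interval $J$, let $E_v(C,J)$ consist of the edges at $v$ that, at some time in $J$, are present and have a box meeting $C$. Call the index *good* if the following hold for all $v,k,C,J$.

- **(G1)** If $|E_v(C,J)|\le k$, then some sample $S_{v,k,h}$ is disjoint from $E_v(C,J)$.
- **(G2)** If $|E_v(C,J)|\ge kR$, then every sample $S_{v,k,h}$ intersects $E_v(C,J)$.

**Lemma 1.** *For any constant $\beta$, the constant in $R$ can be chosen so that the index is good with probability at least $1-m^{-\beta}$.*

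*Proof.* Each of the $2q$ sides of $C$ has $O(m)$ positions relative to the sides of the edge boxes, and there are $O(m^2)$ time intervals. So there are $m^{O(1)}$ distinct sets $E_v(C,J)$, none of which depends on the samples.

A sample misses a set of size at most $k$ with probability at least $(1-\frac1{2k})^k\ge\frac12$. Hence (G1) fails for that set with probability at most $2^{-R}$. A sample misses a set of size at least $kR$ with probability at most $e^{-R/2}$. A union bound finishes the proof. ∎

*Proof of Theorem 1.* Assume the index is good. Taking $C=\{\theta\}$ and $J$ to be the query time gives $|E_v(C,J)|=d_v$.

Consider a passing edge $e=(u,v)$, and let $k$ be the level with $k/2<d_v\le k$. By (G1), $\theta$ is free for some $S_{v,k,h}$. By Observation 1, exactly one record of $e$ can therefore survive Step 3. For this level $p_k^*\ge p_e$, so $e$ is returned with probability exactly $p_e$. Different edges use independent coins, and edges that do not pass are never drawn.

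For the running time, consider any level-$k$ record of $e$ that contains $\theta$. By (G2) we have $d_v<kR$, and so

$$p_k^*\le(2R)^a\,p_e\le2R\,p_e .$$

There are $O(\log^2m)$ pairs $(k,h)$, each holding at most one such record of $e$. The expected number of drawn records is thus $O(\mu\log^3m)$. A push takes $\tilde O(1+\mu)$ expected time, and Fact 1 applies. ∎

### 4.2 Space Analysis

**Theorem 2.** *AGP-Filter has expected size and construction time $\tilde O\big(\sum_vm_v^{\bar\rho}\big)$, which is $\tilde O(m^{\bar\rho})$.*

We need small covers. Consider $\ell$ points in $\mathbb R^\nu$, no two of which agree in any coordinate. A vector $\alpha\in(\mathbb R\cup\{\infty\})^\nu$ is a *corner* if:

- no point is strictly smaller than $\alpha$ in every coordinate; and
- for each $j$ with $\alpha_j<\infty$, some point $P^j$ has $P^j_j=\alpha_j$ and $P^j_i<\alpha_i$ for all $i\ne j$.

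**Fact 3 (Kaplan et al. [12]; see also [14, Section 2]).** *For constant $\nu\ge2$, there are $O((1+\ell)^{\lfloor\nu/2\rfloor})$ corners. They can be listed, with their points $P^j$, in time exceeding this bound by a polylogarithmic factor.*

**Lemma 2.** *Any $\ell$ edges have a cover with $O((1+\ell)^{\bar\rho})$ cells, computable in $\tilde O((1+\ell)^{\bar\rho})$ time.*

*Proof.* We treat the two cases of Definition 2 separately.

*The general case.* Let $\nu=q_1+2q_2$. If $\nu\le1$, one cell suffices. Otherwise, map $\theta$ to $y\in\mathbb R^\nu$, with a coordinate $\theta_j$ for each parameter used as an upper bound and a coordinate $-\theta_j$ for each parameter used as a lower bound. Each edge becomes a point $P$ that passes exactly when $P\le y$ coordinatewise.

To remove ties, replace the coordinates of the points by their positions in sorted order. Replace each $y_i$ by the number of points whose original $i$-th coordinate is at most $y_i$. This preserves the relation $P\le y$. Under both maps the preimage of a box is a box, so it suffices to partition the free vectors $y$.

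We use a variant of the decomposition in [12]. For a corner $\alpha$, define

$$Q(\alpha)=\prod_{i=1}^{\nu}\Big[\max_{j<i,\ \alpha_j<\infty}P_i^j,\ \ \alpha_i\Big),$$

where an empty maximum is $-\infty$. Every $y\in Q(\alpha)$ is strictly smaller than $\alpha$, and is therefore free.

Conversely, given a free $y$, define for $j=1,\dots,\nu$ in turn

$$\alpha_j=\min\{P_j:\ P_i<\alpha_i\text{ for }i<j,\ \ P_i\le y_i\text{ for }i>j\}, \tag{3}$$

where an empty minimum is $\infty$. After step $j$, no point has $P_i<\alpha_i$ for all $i\le j$ and $P_i\le y_i$ for all $i>j$. For $j=0$ this statement is the freeness of $y$. The statement for $j-1$ implies $\alpha_j>y_j$. Hence $\alpha$ is a corner whose points $P^j$ are the minimizers in (3), and $y\in Q(\alpha)$.

For disjointness, let $\alpha$ be any corner with $y\in Q(\alpha)$. We claim that $\alpha$ satisfies (3). If $\alpha_j$ is finite, then $P^j$ is eligible in (3). An eligible point with $P_j<\alpha_j$ would be strictly smaller than $\alpha$ in every coordinate, which is impossible. This proves the claim, so $y$ determines $\alpha$. Since $\lfloor\nu/2\rfloor=\rho$, Fact 3 gives the bounds.

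*The window case.* Suppose first that $q_2=0$. The $\ell$ values of the window attribute split the line into at most $\ell+1$ open *gaps*. A nonempty window is free exactly when both its ends lie in one gap. So the boxes $I\times I$, over all gaps $I$, form a cover.

Now let $q_2\ge1$. Cut the axes of the first $q_2-1$ two-sided parameters at all box endpoints, into points and open intervals. This gives $O((1+\ell)^{q_2-1})$ grid boxes. Within one grid box, a fixed set of edges satisfies the bounds that involve these parameters.

Sweep the last two-sided parameter. Each of those edges is active during one interval of the sweep. Maintain the gaps between the window attributes of the active edges. Each of the at most $2\ell$ events creates at most two gaps. A gap $I$ that exists during the sweep interval $I'$ gives the cell $(\text{grid box})\times I'\times I\times I$. These $O((1+\ell)^{q_2})$ cells form a cover, and a search tree computes them within the stated time. ∎

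*Proof of Theorem 2.* Fix $v,k,h$. The sample size is binomial with mean $m_v/(2k)$. By Lemma 2, the expected number of cells is $O(1+(m_v/k)^{\bar\rho})$.

A cell meets no sampled edge's box. On a good index, (G2) shows that it meets at most $\min\{kR,m_v\}$ edge boxes. Good outcomes therefore contribute

$$\min\{kR,m_v\}\cdot O\big(1+(m_v/k)^{\bar\rho}\big)=O\big(R\,m_v^{\bar\rho}\big)$$

records in expectation. Every outcome has polynomial cost, so by Lemma 1 the other outcomes contribute a negligible amount. By Fact 2, each cell and each record costs $\tilde O(1)$ time and space. Summing over $v,k,h$ proves the theorem. ∎

## 5 AGP-Filter on Dynamic Graphs

### 5.1 Arbitrary Updates

**Performing Updates.** The sampling coins of an edge are tossed once, at its insertion. When an edge $e$ is inserted, is deleted or changes its box, we do the following at both endpoints.

1. Remove the old records of $e$ and update the tree of edge boxes.
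2. Update the covers of the samples that contain $e$. Remove the records of destroyed cells and create those of new cells.
3. If $e$ is present, create its missing records for all cells that its box meets.

The required pairs of cells and edges are found by Fact 2.

**Performing Queries.** Observation 1 holds after every update, so Algorithm 1 and Theorem 1 apply unchanged.

**Theorem 3.** *AGP-Filter handles insertions and deletions in $\tilde O(m^\rho)$ expected amortized time. In particular, a window filter has polylogarithmic update time.*

**Lemma 3.** *Suppose the covers can be maintained so that a sample receiving $\ell$ edges over the whole sequence creates $O(1+\ell)$ cells in $\tilde O(1+\ell)$ time. Then all updates together take $\tilde O(m)$ expected time.*

*Proof.* Charge the removal of each record to its creation. A cell $C$ of $S_{v,k,h}$ that exists during the time interval $J$ is free throughout $J$. So $E_v(C,J)$ is disjoint from the sample. On a good index, this set has at most $\min\{kR,m_v\}$ edges, and each receives $O(1)$ records for $C$.

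The sample creates $O(1+m_v/k)$ cells in expectation. It therefore creates $O(Rm_v)$ records in expectation, where bad outcomes are negligible as before. Summing over $v,k,h$ gives the claim. ∎

*Proof of Theorem 3.* If $\rho\ge1$, recompute the covers and records of both endpoints. By the proof of Theorem 2, this takes $\tilde O(m^\rho)$ expected time.

If $\rho=0$, the filter is empty, has a single one-sided parameter, or is a single window. Its cover is at most one cell or the family of boxes $I\times I$ over gaps $I$. A search tree maintains it with $O(1)$ new cells per update, so Lemma 3 applies. ∎

### 5.2 Graph Histories

Now let each edge have one attribute, its *score*, and let $G^{(t)}$ be the graph after update $t$. Every insertion creates a new edge, even between vertices that were adjacent earlier. For past times $t_1\le t_2$, a query may select any of the following graphs.

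- **Snapshot:** the edges of $G^{(t_2)}$ with score in $[\gamma_1,\gamma_2]$.
- **Union:** the edges with score at least $\gamma$ that belong to at least one of $G^{(t_1)},\dots,G^{(t_2)}$.
- **Intersection:** the edges with score at least $\gamma$ that belong to all of these graphs.

Viewed as filters on insertion time, deletion time and score, all three have rank 1. With arbitrary attributes they would be subject to the near-linear update lower bounds of Section 6. Chronological order makes them much cheaper.

**Theorem 4.** *There is an index, AGP-History, that supports all three kinds of query with $\tilde O(m)$ expected space and $\tilde O(1)$ expected amortized update time.*

*Proof.* It suffices to handle the case in which $t_2$ is the current time. Indeed, we can log every memory write with its time and read any earlier version by binary search [15]. The log is no larger than the total update time. Current snapshots are covered by Theorem 3 with $\rho=0$.

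For the other two kinds, represent each edge by a point whose second coordinate is its score.

- For unions, retain deleted edges. The first coordinate is the last time at which the edge was present, or $\infty$ while it is alive. A deletion thus changes the edge's box once. The edge passes if its point is at least $(t_1,\gamma)$.
- For intersections, retain only live edges. The first coordinate is minus the insertion time. The edge passes if its point is at least $(-t_1,\gamma)$.

Fix a sample, and break ties between scores by a fixed order. A point is *dominated* if another sampled point has a first coordinate at least as large and a higher score. The undominated points form a staircase $(f_1,\gamma_1),\dots,(f_j,\gamma_j)$ with $f_1<\dots<f_j$. Setting $f_0=-\infty$, the cells

$$(f_{i-1},f_i]\times(\gamma_i,\infty)\quad(1\le i\le j),\qquad (f_j,\infty)\times\mathbb R$$

form a cover. Each point entering or leaving the staircase creates $O(1)$ cells. By Lemma 3, it remains to show that a sample of $\ell$ edges has $O(\ell)$ entries, and that each change takes $\tilde O(1)$ time.

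*Intersections.* A new point has the strictly smallest first coordinate, so it dominates no existing point. A point on the staircase therefore stays there until it is deleted. Each edge enters at most once.

*Unions.* At most one live edge is on the staircase, so each update causes at most one entry by a live edge. A dead edge that is dominated remains dominated: if its dominator dies later, that edge still has the larger first coordinate. A dead edge can therefore enter only at its own deletion. This gives at most two entries per update of the sample.

*Finding the changes.* Keep all sampled points in a search tree on the first coordinate, with maximum scores stored in subtrees. An insertion needs one domination test and removes a consecutive run of staircase points.

When staircase point $i$ is removed, start from $f_{i-1}$. Repeatedly move to the highest-scoring point strictly to the right, until the old staircase is reached or no point remains. This lists exactly the new staircase points.

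A deletion in the union structure moves a point. We first insert the dead copy, placing it just below the live copy in the score order, and then remove the live copy. The first step leaves the staircase unchanged, so there are no temporary entries. ∎

Deleting every edge just after its insertion turns union queries into queries on the edges *inserted* during an interval, again with a score threshold. This handles the case study of Section 1 when facts arrive in time order.

## 6 Lower Bounds

Fix a filter of rank $\rho\ge1$ and constants $a\in(0,1]$ and $b\in[1-a,1]$. Both lower bounds use one construction, which turns set intersections into pushes.

### 6.1 The Hard Instances

**Lemma 4.** *For every $N$, there are parameter vectors $\theta(y)$, for $y\in[N]^\rho$, with the following property. For each $g\in[\rho]$ and each integer interval $I\subseteq[N]$, some attribute vector $z(g,I)$ passes $\theta(y)$ exactly when $y_g\in I$.*

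*Proof.* We first form $\rho$ disjoint groups of parameters. Each two-sided parameter is a group. The other groups are pairs of one-sided parameters that do not form a window.

For $q_1\le2$, Definition 2 counts exactly these groups. For $q_1\ge3$, form $\lfloor q_1/2\rfloor$ pairs arbitrarily. If some pair is a window, exchange one of its members with a one-sided parameter outside the pair. A parameter lies in at most one window, so the exchange creates no new window. Repeating this removes all windows.

Each group contains two bounds on *different* attributes. For a two-sided parameter, take one upper and one lower bound; their attributes differ by Definition 1. For a pair, take one bound from each parameter; the attributes can be chosen different because the pair is not a window.

By scaling, choose a parameter vector $\theta^0$ and an attribute vector $z^0$ that satisfies every bound with slack greater than $2N$. Obtain $\theta(y)$ from $\theta^0$ by moving the parameters of each group $g$ so that its first bound loosens by $y_g$ and its second tightens by $y_g$. For a two-sided parameter, a single shift does both.

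Given $I=[y',y'']$, change only the two attributes of group $g$ in $z^0$. Let the first violate its chosen bound at $\theta^0$ by $y'$, and let the second satisfy its chosen bound with slack $y''$. These two bounds hold at $\theta(y)$ exactly when $y'\le y_g\le y''$. Every other bound has slack greater than $2N$ at $\theta^0$ and moves by at most $N$, so it always holds. ∎

Let $r=\rho$ in the static setting and $r=\rho+1$ in the dynamic setting. Given sets $F_1,\dots,F_N$ and $y\in[N]^r$, write $H(y)=F_{y_1}\cap\dots\cap F_{y_r}$.

**Lemma 5.** *Let $F_1,\dots,F_N$ be nonempty sets of total size $\sigma$, each of size at most $\Lambda$. There is a simple graph, or in the dynamic setting an update sequence, with $m=O(\sigma\Lambda^{1/a})$ and the following property. Each $y\in[N]^r$ specifies a vertex $u$, a vector $\theta$ and, in the dynamic setting, a time, at which:*

1. *the neighbors of $u$ in $G_\theta$ are the elements of $F_{y_1}$;*
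2. *every $v\in H(y)$ has $d_v=1$;*
3. $\sum_{v\in F_{y_1}}d_v^{-a}\le|H(y)|+1$.

*Proof.* Let $K=\lceil\Lambda^{1/a}\rceil$. Create a vertex for each element and a vertex $u_j$ for each set. Join $u_j$ to each $v\in F_j$ by an edge with attributes $z(1,\{j\})$.

For each element $v$, split the indices $j$ with $v\notin F_j$ into maximal intervals. For each such interval $I$ and each $g=2,\dots,\rho$, attach $K$ new leaves to $v$ by edges with attributes $z(g,I)$. An element lying in $i$ sets has at most $i+1$ intervals, so there are $O(\sigma K)$ edges.

In the dynamic setting, first insert this graph. Then *mute* every element, by attaching $K$ leaves with attributes $z(1,[N])$. For $j=1,\dots,N$, delete the muting edges of the elements of $F_j$, call the resulting time $t_j$, and mute these elements again. This takes $O(\sigma K)$ updates.

Given $y$, take $u=u_{y_1}$ and $\theta=\theta(y_1,\dots,y_\rho)$. In the dynamic setting, take the time $t_{y_{\rho+1}}$. An element of $H(y)$ has only its edge to $u$. Every other element of $F_{y_1}$ has degree greater than $K$, so together they contribute at most $\Lambda K^{-a}\le1$ to the sum. ∎

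### 6.2 Bucket Indexes

A *bucket index with overhead $T$* stores sets of vertices, called buckets. To perform a push, it picks at most $T$ buckets and a sampling probability for each. It draws members of the picked buckets with these probabilities, and may then discard some of them. It must return each neighbor with the prescribed probability, using at most $T(1+\mu)$ draws in expectation. We charge nothing for deciding which buckets to pick.

AGP-Static++ and AGP-Dynamic [1] have this form with $T=O(\log n)$. On simple graphs, so does a good AGP-Filter index with $T=\tilde O(1)$, where the buckets are the lists of Fact 2.

**Theorem 5.** *Let $\kappa>0$ and $T=m^{o(1)}$. There are arbitrarily large simple graphs on which every bucket index with overhead $T$ stores at least $m^{\rho-\kappa}$ buckets. There are also arbitrarily long update sequences on which it creates or alters at least $m^{\rho-\kappa}$ buckets per update on average.*

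The proof uses random sets, in the spirit of the pointer-machine bounds of Afshani and Nielsen [16].

*Proof.* Fix a small $\eta>0$ and let $N$ grow. Put $U=\lceil N^\eta\rceil$ and $p=U^{-1/(2r)}$. Let each $F_j$ contain each element of $[U]$ independently with probability $p$. The instance of Lemma 5 has $m=O(NU^{1+1/a})$, so we may take $T=N^{o(1)}$.

Set $\phi=1/(3T^2)$ and $\tau=\lceil4\phi^{-1}\log_2U\rceil=N^{o(1)}$. Say that a set $W\subseteq[U]$ *fits* $F_j$ if $|W\cap F_j|\ge\phi|W|$. We claim that with probability $1-o(1)$:

- **(i)** $|H(y)|\ge\sqrt U/2$ for every $y$ with distinct coordinates;
- **(ii)** no $W\subseteq[U]$ with $|W|\ge U^{1/3}$ fits $\tau$ of the sets $F_j$.

For (i), $|H(y)|$ is binomial with mean $\sqrt U$. The Chernoff bound gives a total failure probability of at most $N^re^{-\sqrt U/8}$. Note that (i) makes every $F_j$ nonempty.

For (ii), a fixed set of size $t$ fits $F_j$ with probability at most $(ep/\phi)^{\phi t}\le2^{-\phi t}$, independently for different $j$. The failure probability is therefore at most

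$$\sum_{t\ge U^{1/3}}U^tN^\tau2^{-\phi t\tau}\le\sum_{t\ge U^{1/3}}U^{-t}=o(1).$$

Here we used $2^{-\phi t\tau/2}\le U^{-2t}$, by the choice of $\tau$, and $2^{-\phi t\tau/2}\le N^{-\tau}$, which holds for large $N$.

Fix sets satisfying (i) and (ii). For $y$ with distinct coordinates, let $H=H(y)$ and consider the push at scale $s=1$ from the vertex given by Lemma 5. It must return all of $H$, and $1+\mu\le3|H|$. Hence some picked bucket $W$, sampled with probability $\lambda\le1$, satisfies

$$\lambda|W\cap H|\ge|H|/T\qquad\text{and}\qquad\lambda|W|\le3T|H| .$$

It follows that $W\cap[U]$ has size at least $|H|/T\ge U^{1/3}$ and fits each of $F_{y_1},\dots,F_{y_r}$. By (ii), one bucket can play this role for fewer than $\tau^r$ tuples $y$. So at least $N^{r-o(1)}$ distinct buckets occur.

In the static setting $r=\rho$, and all these buckets are stored. In the dynamic setting $r=\rho+1$, and all of them arise during at most $2m$ updates. Since $m=O(N^{1+\eta(1+1/a)})$, a sufficiently small $\eta$ gives both claims. ∎

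### 6.3 Arbitrary Data Structures

In *$r$-SetDisjointness*, we preprocess sets of total size $\sigma$, and a query asks whether $r$ of them have a common element. The following is the polylogarithmic-time case of [17, Conjecture 7].

**Conjecture 1.** *For constants $r\ge2$ and $\kappa>0$, no word-RAM structure of size $O(\sigma^{r-\kappa})$ answers $r$-SetDisjointness queries in $\mathrm{polylog}(\sigma)$ time.*

Several related hypotheses, including 3SUM, were recently refuted [18]. We know of no result that contradicts Conjecture 1, and Theorem 5 does not depend on it.

**Theorem 6.** *Assume Conjecture 1, and let $\kappa>0$. No word-RAM index supporting $\Phi$ has expected amortized update time $O(m^{\rho-\kappa})$. If $\rho\ge2$, none has expected size $O(m^{\rho-\kappa})$. Both statements hold even if all queries use the fixed pair $(a,b)$.*

*Proof.* Suppose such an index exists. We solve $r$-SetDisjointness, with $r=\rho+1$ for the update bound and $r=\rho$ for the space bound.

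Discard empty sets, and let $\Lambda=\sigma^\eta$ for a small $\eta>0$. At most $\sigma^{1-\eta}$ sets are larger than $\Lambda$. Tabulate all queries that involve one of them, using $O(\sigma^{r-\eta})$ space.

Apply Lemma 5 to the remaining sets and build the index. By Markov's inequality, we can fix its coins so that it answers queries as required and its cost is at most four times the expectation. In the dynamic setting, log all memory writes so that any version can be read with logarithmic slowdown. Writes made by a query go to temporary storage. In both settings the space is

$$O(m^{r-\kappa})=O\big(\sigma^{(1+\eta/a)(r-\kappa)}\big),$$

which is polynomially smaller than $\sigma^r$ for small $\eta$.

To test whether $H(y)$ is empty, take $u$, $\theta$ and the time from Lemma 5. Issue the query with $\mathbf x$ concentrated on $u$, $w_1=1$, $c=\frac12$ and $\delta=\frac12d_u^{-b}$. Then

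$$L=1,\qquad \boldsymbol\pi(v)=2\delta\ \text{ for }v\in H(y),\qquad Z/\delta\le2|H(y)|+2 .$$

Stop the query after ten times the bound (2) evaluated at $Z/\delta=2$, which is polylogarithmic. Report a nonempty intersection if the query was stopped, or if some vertex in its output lies in all $r$ sets. The latter is checked by binary search.

If $H(y)$ is empty, the query is stopped with probability at most $1/10$, and otherwise we answer correctly. If $H(y)$ is nonempty, every valid approximation lists its elements, so we err with probability at most $1/3$. Take the majority of $O(\log\sigma)$ repetitions. By a union bound over the at most $\sigma^r$ queries, one stored random string makes all answers correct. This contradicts Conjecture 1. ∎

For $(a,b)=(1,0)$, the hard queries have $L=1$ and $\delta=c=\frac12$. In that case Theorem 6 remains true even if the query time may depend arbitrarily on $L$, $\delta$ and $c$.

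## 7 Conclusion

The graph in Equation (1) can be a query parameter, and the rank of the filter determines the cost. The space exponent is $\max\{1,\rho\}$ and the update exponent is $\rho$. These are optimal for bucket indexes, and under Conjecture 1 for all indexes. Time windows, and the snapshots, unions and intersections of a graph's own history, cost only polylogarithmic factors.

We have not optimized those factors or implemented the index. On unfiltered graphs, the algorithm of [1] has smaller overhead. It remains open to determine the best query time for filters of rank at least 2 when the space must be near-linear.
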